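\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fone}{\texorpdfstring{\ensuremath{F_1}}{F1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nD}[1]{\|#1\|_{\cD}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\dist}{dist}
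\DeclareMathOperator{\conv}{conv}

\title{Approximate Calibration Forces Approximate Factorization\\
of the Loss Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrated surrogates for the multi-label \Fone{} loss, and for many other
structured losses, are built by factoring the loss matrix through a family of
label statistics.  We prove a quantitative converse for every finite loss with
values in $[0,1]$.  Suppose that the expectations of $d$ statistics always
determine a prediction with regret at most $\rho$.  Then the Bayes risk is
uniformly within
\[
  O\bigl(\sqrt{\rho\log(d+2)}\bigr)
\]
of the Bayes risk of a loss that factors exactly through those statistics.
The bound is optimal in both $\rho$ and $d$, and it does not involve the number
of outcomes or reports.  For every metric loss, the matrix itself factors with
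entrywise error $O(\sqrt\rho)$, which is again optimal.  For \Fone{} the
entrywise error is $\Theta(\rho)$.  A version of the theorem applies to every
surrogate with a regret-transfer bound, convex or not and of any dimension.

It follows that, for metric losses and \Fone{}, approximate rank characterizes
how many statistics are needed and approximate degree characterizes what order
of label dependence is needed.  We give an explicit formula for this order for
all label-symmetric metric losses.  We also show that segmentation under the
Hausdorff distance needs a number of statistics exponential in the image width.
\end{abstract}

\noindent\textbf{Keywords:} multi-label classification $\cdot$ calibrated
surrogates $\cdot$ loss-matrix rank $\cdot$ label dependence

\section{Introduction}

The instance-wise \Fone{} loss on $s$ labels has $2^s$ outcomes, yet about
$s^2$ expectations under the label distribution determine its Bayes-optimal
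prediction \citep{waegeman2014}.  The reason is that every column of the loss
matrix is a linear combination of the same few statistics of the outcome.  One
estimates their means, reconstructs the risk of each prediction, and minimizes.
This recipe turns any factorization of a loss matrix into a calibrated
surrogate \citep{ramaswamy2013,nowak2019,zhang2020,ciliberto2020}.

\citet{zhang2026a} computed the exact rank of the \Fone{} matrix and proved,
by a separate argument, that convex calibrated surrogates need quadratic
dimension.  That paper stresses why rank alone is not enough: a surrogate has
to identify a good prediction, and it may do so without reconstructing any
risks.  The objection has more force once a small regret is tolerated, because
exact ties between predictions then no longer have to be resolved.  It raises
two questions that are not specific to \Fone{}:
\begin{enumerate}
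  \item If some statistics, or some surrogate, permit nearly optimal
        prediction, must the loss nearly factor through them?
  \item Can the information needed for nearly optimal prediction therefore be
        read off from the loss matrix?
\end{enumerate}

The answer to the first question is yes for every loss, at a rate that we
determine up to a constant factor.  The answer to the second is yes for every
metric loss and for \Fone{}.  Thus an approximately calibrated surrogate
passes its linear structure on to the target.  If the surrogate has low rank,
has low degree in the labels, or decomposes over a factor graph, then the
target approximately has the same property.

The proof does not construct ties.  Small regret means that the Bayes risk is
nearly affine on each set of distributions with common statistics.  Concavity
forces the slopes on different sets to be compatible, at the price of a square
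root.  A martingale of random reweightings then assembles these local
comparisons into one global factorization in about $\log d$ rounds.

\paragraph{Contributions.}
Let $\rho$ be the least worst-case regret attainable from $d$ given statistics.
Let $\eps$ be the error of the best factorization through them, measured in
Bayes risk, and let $\eta$ be the entrywise error.  For every loss we prove
\[
  \tfrac12\rho\le\eps\le C\sqrt{\rho\log(d+2)},
\]
where $C$ is an absolute constant.  We further prove
\[
  \tfrac12\rho\le\eta\le10\sqrt\rho\quad\text{for every metric loss},
  \qquad
  \tfrac12\rho\le\eta\le40\rho\quad\text{for \Fone{}}.
\]
Both square roots and the logarithm are necessary.  We extend the results to
arbitrary surrogates with regret-transfer bounds, and derive the consequences
for rank and degree.  These are bounds on statistics and on linear
representations.  They are not bounds on the prediction dimension of general
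convex surrogates, which Corollary~\ref{cor:exp} shows can be far smaller.

\section{Setup and background}\label{sec:setup}

There is a finite set $\cY$ of outcomes and a set of $R<\infty$ reports.  The
loss matrix $L=(\ell(A,B))$ has a row for each outcome $A$ and a column
$\ell_B\in\R^\cY$ for each report $B$.  Its entries lie in $[0,1]$ unless we
say otherwise.  We write $\Delta$ for the probability simplex on $\cY$, $e_A$
for the point mass at $A$, and $\one$ for the all-ones vector.  The letters $C$
and $c$ denote positive absolute constants that may change between
occurrences, and $\dist$ denotes distance in the maximum norm.

The \emph{Bayes risk}, extended to all $x\in\R_+^\cY$, is
\[
  V(x)=V_L(x)=\min_B x^\top\ell_B.
\]
It is concave, piecewise linear and positively homogeneous, and it satisfies
$V(x)+V(y)\le V(x+y)\le V(x)+\|y\|_1$.  A \emph{mixed report} $\mu$ is a
distribution on reports.  Its regret at $p\in\Delta$ is
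$\reg(p,\mu)=p^\top L\mu-V(p)$.

For multi-label losses, outcomes and reports are subsets of
$[s]=\{1,\ldots,s\}$.  The \Fone{} loss is $1-F(A,B)$, where
$F(A,B)=2|A\cap B|/(|A|+|B|)$ and $F(\varnothing,\varnothing)=1$.

\paragraph{Statistics.}
A \emph{family of $d$ statistics} is a subspace $\cS\subseteq\R^\cY$ of
dimension $d+1$ that contains $\one$.  Write $p\equiv q$ if
$p^\top\phi=q^\top\phi$ for all $\phi\in\cS$, and call the equivalence classes
in $\Delta$ \emph{fibers}.  The best worst-case regret of a rule that sees only
the expectations of the statistics is
\begin{equation}\label{eq:rho}
  \rho(L,\cS)=\sup_{\text{fibers }\mathcal F}\ \min_\mu\
  \max_{p\in\mathcal F}\reg(p,\mu).
\end{equation}
The rule may be randomized and discontinuous.  If $P$ is a random element of
one fiber and $\mu$ is optimal for that fiber, then
$V(\E P)\le\E P^\top L\mu$.  Hence
\begin{equation}\label{eq:fiber}
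  0\le V(\E P)-\E V(P)\le\rho(L,\cS).
\end{equation}

\paragraph{Surrogates.}
A surrogate is a map $\psi:\cU\to\R_+^\cY$ on an arbitrary nonempty set,
together with a link $\pred$ from $\cU$ to mixed reports.  Its regret is
$\reg_\psi(p,u)=\sup_{u'}p^\top(\psi(u)-\psi(u'))$.  It is
\emph{$\delta$-calibrated} if, for every $p$, the condition
$\reg_\psi(p,u_n)\to0$ implies $\limsup_n\reg(p,\pred(u_n))\le\delta$.

We say that $\psi$ is \emph{built on $\cS$} if $\psi(u)-\psi(u')\in\cS$ for
all $u,u'$.  Least-squares, logistic output-code and Fenchel--Young surrogates
\citep{blondel2020} are built on the span of $\one$ and their label encodings.
A conditional random field is built on the span of its factors.  For a
surrogate built on $\cS$, the function $\reg_\psi(\cdot,u)$ is constant on
fibers.  Taking in each fiber a minimizing sequence along which the link
converges, we get
\begin{equation}\label{eq:built}
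  \text{some $\delta$-calibrated surrogate is built on $\cS$}
  \quad\Longrightarrow\quad \rho(L,\cS)\le\delta.
\end{equation}

\paragraph{Factorizations.}
A real matrix $\widetilde L$ with rows indexed by $\cY$ and finitely many
columns \emph{factors through $\cS$} if its columns all lie in one translate
$f+\cS$.  The common term $f$ has no effect on any decision, and
$\rank\widetilde L\le d+2$.  Define
\[
  \eps(L,\cS)=\inf_{\widetilde L\text{ factors through }\cS}\
     \max_{p\in\Delta}|V_L(p)-V_{\widetilde L}(p)|,
  \qquad
  \eta(L,\cS)=\max_{B,B'}\dist(\ell_B-\ell_{B'},\cS).
\]
Taking $f$ to be a column of $L$ shows that $\eps\le\eta$.  For a general loss
only $\eps$ can be controlled by regret, since a dominated column affects
$\eta$ but not $\rho$.

The usual recipe gives
\begin{equation}\label{eq:easy}
  \rho\le2\eps\le2\eta.
\end{equation}
Indeed, let $\widetilde L$ have columns $f+\phi_j$ with $\phi_j\in\cS$, and
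suppose that its Bayes risk is within $a$ of $V$.  Then
$V(p)\le p^\top(f+\phi_j)+a$ for all $p$, so the minimax theorem gives a mixed
report $\mu_j$ with $L\mu_j\le f+\phi_j+a\one$.  Choosing $j$ to minimize
$p^\top\phi_j$ and reporting $\mu_j$ has regret at most $2a$.  Regret $2\eta$
is also attained without randomization, by the Bayes report of any
distribution in the fiber.

\section{Related work}

\paragraph{Exact sufficiency.}
The case $\rho=0$ is known in several forms.  \citet{agarwal2015} bound the
dimension of a calibrated linear property from below using the affine dimension
of the loss.  In partial monitoring, sublinear regret requires that loss
differences between Pareto-optimal actions lie in the span of the signals
\citep{bartok2014}.  \citet{bennouna2025} give a span criterion for data that
determine the solution of a linear program.  These are the closest earlier
results.  We are not aware of a quantitative version whose constants are
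independent of the geometry of the decision regions.  Approximate sufficiency
in the sense of \citet{lecam1964} concerns all decision problems at once,
whereas we assume small regret for a single loss.

\paragraph{Approximate calibration and prediction dimension.}
\citet{ramaswamy2016} developed convex calibration dimension, and
\citet{zhang2026a,zhang2026b} determined its order for \Fone{} and Jaccard.
The second of these papers obtains approximately consistent surrogates from an
entrywise approximate factorization.  \citet{gopalan2024} use such
factorizations as sufficient statistics for omniprediction.  Both work in the
direction of \eqref{eq:easy}, and our theorems supply the converse.
\citet{struminsky2018} and \citet{nueve2024} analyze particular surrogates that
are not fully consistent.  The effect of label dependence on particular losses
and rules is studied by \citet{dembczynski2012} and \citet{waegeman2014}.

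\paragraph{Sources of the techniques.}
Theorem~\ref{thm:main} is a stability theorem in the spirit of
\citet{hyers1952}.  Logarithmic losses in the dimension, with entropy-like
extremal functions, are familiar from the study of approximately affine
functions \citep{brudnyi2000}.  Our hypothesis gives approximate affinity only
along fibers.  The reweighting martingale is a discrete relative of stochastic
localization \citep{eldan2013}.  The device of creating a tie with the empty
report, used in Theorem~\ref{thm:metric}(c), appears in \citet{zhang2026b}.
The applications use known bounds on approximate rank
\citep{razborov2003,sherstov2011} and degree \citep{paturi1992,nayak1999}.

\section{A factorization theorem for every loss}\label{sec:general}

For vectors with $x\pm v\ge0$, define the midpoint gap
\[
  G(x;v)=V(x)-\tfrac12V(x+v)-\tfrac12V(x-v)\ge0.
\]
Two lemmas about this quantity carry the argument.  The first is a
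finite-difference form of the inequality $V_{xy}^2\le V_{xx}V_{yy}$ for smooth
concave functions.

\begin{lemma}[Parallelogram inequality]\label{lem:para}
Let $x_t=(1-t)x_0+tx_1$, and suppose that $x_t\pm v\ge0$ and $G(x_t;v)\le e$
for all $t\in[0,1]$.  Put
\[
  g(t)=V(x_t+v)-V(x_t-v),\qquad
  m(t)=\tfrac12V(x_t+v)+\tfrac12V(x_t-v),
\]
and let $\sigma=m'(0+)-m'(1-)$ be the total decrease in the slope of $m$.  Then
$|g(1)-g(0)|\le4Me+\sigma/M$ for every integer $M\ge1$.  In particular,
\[
  |g(1)-g(0)|\le4\sqrt{e\sigma}+4e.
\]
\end{lemma}

\noindent Appendix~\ref{app:para} contains the proof.

To treat statistics and surrogates together, let $\cD\subseteq\R^\cY$ be a
nonempty convex set with $\cD=-\cD$, and put
$\nD v=\sup_{\phi\in\cD}v^\top\phi\in[0,\infty]$.  Consider the hypothesis
\begin{equation}\label{eq:H}
  G(x;v)\le\delta\|x\|_1+\nD v
  \qquad\text{whenever }\one^\top v=0\text{ and }x\pm v\ge0.
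\end{equation}
By \eqref{eq:fiber}, it holds for $\cD=\cS$ and $\delta=\rho(L,\cS)$.  In that
case $\nD v$ is zero on $\cS^\perp$ and infinite elsewhere.

For distributions $q=(q_1,\ldots,q_n)$ and a probability vector
$\lambda\in\R^n$, define the Jensen gap
\[
  J(\lambda,q)=V\Bigl(\sum_i\lambda_iq_i\Bigr)-\sum_i\lambda_iV(q_i)\in[0,1].
\]
This is the value of being told the index $i$ before predicting.

\begin{lemma}[Comparison of Jensen gaps]\label{lem:jensen}
Assume \eqref{eq:H}.  For all $q,q'\in\Delta^n$ and all $\lambda$,
\[
  |J(\lambda,q)-J(\lambda,q')|
  \le C\sqrt{\Bigl(\delta+\sum_i\lambda_i\nD{q_i-q_i'}\Bigr)\log(2n)}.
\]
\end{lemma}

\noindent Appendix~\ref{app:jensen} contains the proof.  Write
$H(\delta)=\log\bigl(2+(\log R)/\delta\bigr)$.

\begin{theorem}[Factorization theorem]\label{thm:main}
For every loss matrix $L$ and every family $\cS$ of $d$ statistics, with
$\rho=\rho(L,\cS)$,
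\[
  \tfrac12\rho\le\eps(L,\cS)\le C\sqrt{\rho\log(d+2)}.
\]
If $\rho>0$, then also $\eps(L,\cS)\le C\sqrt{\rho H(\rho)}$, whatever the
value of $d$.
\end{theorem}

\noindent\emph{Proof sketch.}
By convex duality, it suffices to show that $J(\lambda,q)$ and $J(\lambda,q')$
are close whenever $q_i\equiv q_i'$ for all $i$.  A Carath\'eodory argument
reduces to $n\le d+1$, and Lemma~\ref{lem:jensen} then applies.  To prove that
lemma, we repeatedly multiply the weights by independent factors $1\pm\frac14$
until one weight dominates.  This writes each Jensen gap as a sum of expected
midpoint gaps.  Lemma~\ref{lem:para} shows that corresponding terms differ by
about $\sqrt{\rho\gamma_t}$, where $\gamma_t$ is an expected midpoint gap for a
step twice as long.  The $\gamma_t$ have bounded sum and decay geometrically
after $O(\log n)$ rounds, so Cauchy--Schwarz gives $\sqrt{\rho\log n}$.

\noindent Appendix~\ref{app:main} contains the complete argument.

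\begin{proposition}[Optimality]\label{prop:sharp}
For every $d\ge1$ and $\delta\in(0,1]$, there are a loss matrix $L$ and a family
$\cS$ of $d$ statistics with
\[
  \rho(L,\cS)\le\delta,
  \qquad
  \eps(L,\cS)\ge c\min\bigl\{1,\sqrt{\delta\log(d+2)}\bigr\}.
\]
\end{proposition}

\noindent The example, given in Appendix~\ref{app:sharp}, is a logarithmic loss
multiplied by a weight that the statistics do not reveal.

Through \eqref{eq:built}, Theorem~\ref{thm:main} applies to every surrogate
built on $\cS$.  It says nothing when the surrogate's loss vectors span
$\R^\cY$.  A regret-transfer bound restores the conclusion in that case, with
a bound on coefficients in place of a bound on dimension.  Suppose that
\begin{equation}\label{eq:transfer}
  \reg(p,\pred(u))\le\delta+K\reg_\psi(p,u)
  \qquad\text{for all }p\text{ and }u,
\end{equation}
where $0<\delta\le1$ and $K>0$.  For instance, a square-root bound
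$\reg\le\sqrt{a\reg_\psi}$ implies \eqref{eq:transfer} for every $\delta$, with
$K=a/(4\delta)$.  Let $\cD_\psi=\conv\{\psi(u)-\psi(u'):u,u'\in\cU\}$.

\begin{theorem}[A surrogate represents its target linearly]\label{thm:surrogate}
If \eqref{eq:transfer} holds, then there are $f\in\R^\cY$ and a matrix
$\widetilde L$ with all columns in
\[
  f+\R\one+CK\sqrt{H(\delta)/\delta}\;\cD_\psi
\]
such that $\max_p|V_L(p)-V_{\widetilde L}(p)|\le C\sqrt{\delta H(\delta)}$.
\end{theorem}

\noindent This is also proved in Appendix~\ref{app:main}.  For multi-label
losses $R=2^s$, so $H(\delta)\le\log(2+s/\delta)$.

\section{Entrywise factorization for \Fone{} and metric losses}
\label{sec:metric}

Call $L$ a \emph{$\kappa$-metric} if its reports are its outcomes,
$\ell(B,B)=0$, and
\begin{equation}\label{eq:kappa}
  \ell(A,B)\le\ell(A,B')+\kappa\,\ell(B,B')
  \qquad\text{for all }A,B,B'.
\end{equation}
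Every metric is a $1$-metric.  The \Fone{} loss is a $4$-metric.  To see this,
write it as $z/(2-z)$, where $z$ is the Jaccard distance, which is a metric
\citep{levandowsky1971}.  On $[0,1]$ this function of $z$ is $2$-Lipschitz and
at least $z/2$.

\begin{theorem}[Entrywise factorization]\label{thm:metric}
Let $L$ be a $\kappa$-metric.
\begin{enumerate}
\item[(a)] For every family of statistics,
  $\ \frac12\rho\le\eta\le5(\kappa+1)\sqrt\rho$.
\item[(b)] If a surrogate satisfies \eqref{eq:transfer}, then for all $B,B'$,
  \[
    \dist\bigl(\ell_B-\ell_{B'},\ \R\one+4K\delta^{-1/2}\cD_\psi\bigr)
    \le5(\kappa+1)\sqrt\delta.
  \]
\item[(c)] For the \Fone{} loss and every family of statistics,
  $\ \frac12\rho\le\eta\le40\rho$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
Condition \eqref{eq:kappa} gives $V(\kappa e_B+q)=q^\top\ell_B$ for all
$q\in\Delta$, so every column can be read from the Bayes risk.  Given
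$q\equiv q'$, slide the mass $\kappa$ from $B$ to $B'$.  Many other reports may
become optimal along the way, but Lemma~\ref{lem:para} compares the two ends
regardless.  It bounds $(q-q')^\top(\ell_B-\ell_{B'})$, and duality converts
this bound into an approximation from $\cS$.

\noindent Appendix~\ref{app:metric} contains the complete argument.

\begin{remark}[The square root is necessary]\label{rem:line}
For the loss $|A-B|/(2m)$ on $\{0,\ldots,2m-1\}$, there is a family of
statistics with $\eta\ge1/(2m)$ and $\rho\le1/m^2$; see
Appendix~\ref{app:line}.
\end{remark}

\begin{remark}[Two instances]
Let $L$ be a metric.  If a conditional random field with some decoder is
$\delta$-calibrated, then $L$ is entrywise within $10\sqrt\delta$ of a loss
$f(A)+\sum_E\phi_E(A_E,B)$, where $E$ ranges over the factors of the model and
$A_E$ is the restriction of $A$ to $E$.  If a least-squares surrogate
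$\|u-\Phi(A)\|^2$ on the unit ball of a Hilbert space, with $\|\Phi(A)\|\le1$,
satisfies \eqref{eq:transfer}, then $L$ is entrywise within $10\sqrt\delta$ of
a loss $f(A)+b_B+\langle z_B,\Phi(A)\rangle$ with
$\|z_B\|\le16K/\sqrt\delta$.
\end{remark}

\section{Rank and degree as exact measures of information}\label{sec:apps}

Let $d_\delta(L)$ be the least number of statistics for which
$\rho(L,\cS)\le\delta$.  Let $\rank_a(L)$ be the least rank of a matrix whose
entries are within $a$ of those of $L$.  The two quantities agree up to a
quadratic change in the accuracy.

\begin{corollary}[Number of statistics]\label{cor:rank}
For every $\kappa$-metric and every $\delta\ge0$,
\[
  \rank_{5(\kappa+1)\sqrt\delta}(L)-2\le d_\delta(L)\le\rank_{\delta/2}(L).
\]
For \Fone{}, the left side may be replaced by $\rank_{40\delta}(L)-2$, and
$d_0(L)=s^2-s+1$.
\end{corollary}

Lower bounds from communication complexity now become lower bounds for
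prediction.  We apply this to the Hausdorff distance, which is commonly
reported next to the Dice (\Fone{}) score in segmentation.

\begin{corollary}[Exponential lower bounds]\label{cor:exp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $L$ be the Euclidean Hausdorff distance, measured in pixels,
  between nonempty subsets of a $w\times w$ grid.  For every $\tau\ge1$,
  \[
    d_\tau(L)+1\ge c\,2^{cw/\tau}.
  \]
\item[(b)] Let $\ell(A,B)=\|A-B\|_\infty$ on $\{0,\frac1{144},\ldots,1\}^s$,
  and let $\delta=\frac1{288}$.  There is a $\delta$-calibrated convex
  surrogate of dimension $s$, but $d_\delta(L)+1\ge c\,2^{c\sqrt s}$.
\end{enumerate}
\end{corollary}

\noindent Both corollaries are proved in Appendix~\ref{app:rank}.  Part (b)
shows that the caution of \citet{zhang2026a} about rank and general convex
surrogates is justified even at constant regret.

Next let $\cY=2^{[s]}$, and let $\cS_k$ consist of the polynomials of degree at
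most $k$ in the label indicators.  The expectations of these statistics are
equivalent to the joint marginals of all sets of at most $k$ labels.  The
\emph{order of label dependence} needed for regret $\delta$ is
\[
  k_\delta(L)=\min\{k:\rho(L,\cS_k)\le\delta\}.
\]
For a $\kappa$-metric, Theorem~\ref{thm:metric} places $k_\delta(L)$ between
the degrees needed to approximate all column differences to within
$5(\kappa+1)\sqrt\delta$ and to within $\delta/2$.

This becomes explicit when $L$ is \emph{label-symmetric}, that is, unchanged
when one permutation of the labels is applied to both arguments.  Put
\[
  g_b(i,j)=\ell(A,B)-\ell(A,\varnothing)
  \qquad\text{for }|B|=b,\ |A\cap B|=i,\ |A\setminus B|=j.
\]
Let $\theta_n(i)=\arccos(1-2i/n)$, with $\theta_0(0)=0$.  Define $\Lambda_a(L)$
as the least $\Lambda\ge0$ such that, for all admissible arguments,
\begin{equation}\label{eq:Lambda}
  |g_b(i,j)-g_b(i',j')|\le a+\Lambda\bigl(|\theta_b(i)-\theta_b(i')|
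     +|\theta_{s-b}(j)-\theta_{s-b}(j')|\bigr).
\end{equation}
This number can be computed from $O(s^3)$ values of the loss.

\begin{theorem}[Order of label dependence]\label{thm:order}
For every label-symmetric $\kappa$-metric and every $\delta\in(0,1]$,
\[
  c\,\Lambda_{10(\kappa+1)\sqrt\delta}(L)\le k_\delta(L)
  \le\frac C\delta\,\Lambda_{\delta/2}(L).
\]
\end{theorem}

For example, fix a small enough $\delta>0$, and let $s\ge4$ and $1\le r\le s/3$
be integers.  The truncated Hamming loss $\min\{|A\triangle B|,r\}/r$ needs
order $\Theta(\sqrt{s/r})$.  The metric
$\frac12\one\{A\ne B\}+\frac12\one\{|A\triangle B|>r\}$ needs order
$\Theta(\sqrt{rs})$.  Hence every growth exponent in $[0,1]$ occurs, and
\Fone{} has exponent $1/2$.  Appendix~\ref{app:order} proves the theorem and
checks these examples.

\section{Conclusion}

Factoring the loss matrix is, up to a sharply determined loss of accuracy, the
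only way to predict well from expectations.  Every decoder with small regret
certifies a nearby loss that factors through the same statistics.  For metric
losses and \Fone{}, statistics that suffice to choose a good report also
suffice to compare the risks of any two reports.

Several questions remain.  We have not shown that the coefficient bounds in
Theorems~\ref{thm:surrogate} and~\ref{thm:metric}(b) are optimal.  The
factorizations come from duality, and we give no efficient way to compute
them.  It would also be useful to characterize the metrics for which, as for
\Fone{}, regret and entrywise error are linearly related.

\appendix

\section{Proofs for general losses}

\subsection{Proof of Lemma~\ref{lem:para}}\label{app:para}

\begin{proof}
Take $t<t'$, with midpoint $\bar t$.  The vector $x_{\bar t}$ is the midpoint
of $x_t+v$ and $x_{t'}-v$.  It is also the midpoint of $x_t-v$ and $x_{t'}+v$.
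Since $V(x_t\pm v)=m(t)\pm g(t)/2$, concavity gives
\[
  m(\bar t)+e\ge V(x_{\bar t})
  \ge\frac{m(t)+m(t')}2+\frac{|g(t)-g(t')|}4.
\]
The function $m$ is concave, so
\[
  m(\bar t)-\frac{m(t)+m(t')}2\le\frac{t'-t}4\bigl(m'(t+)-m'(t'-)\bigr).
\]
Therefore $|g(t)-g(t')|\le4e+(t'-t)(m'(t+)-m'(t'-))$.  Summing over $M$
intervals of length $1/M$ proves the first claim.  For the second, take
$M=\max\{1,\lceil\frac12\sqrt{\sigma/e}\,\rceil\}$ if $e>0$, and let
$M\to\infty$ if $e=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:jensen}}\label{app:jensen}

\begin{proof}
We compare one reweighting of the two families, iterate the reweighting, and
add up the errors.

\paragraph{Step 1: Compare a single reweighting.}
Fix weights $w_i>0$ and signs $\xi_i\in\{-1,1\}$.  Put
\[
  x=\sum_iw_iq_i,\qquad u=\frac14\sum_i\xi_iw_iq_i,
\]
and define $x',u'$ in the same way from $q'$.  Let
\[
  e=\sum_iw_i\bigl(2\delta+\nD{q_i-q_i'}\bigr),
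  \qquad
  \Gamma=G(x;2u)+G(x';2u'),
\]
and assume $e<\infty$.  We claim that
\begin{equation}\label{eq:onestep}
  |G(x;u)-G(x';u')|\le C\bigl(\sqrt{e\Gamma}+e\bigr).
\end{equation}

Put $y=(x+x')/2$ and $\bar u=(u+u')/2$.  Coordinatewise, we have
$-x/4\le u\le x/4$ and $-x'/4\le u'\le x'/4$.  Consequently, every argument of
$V$ in this step is nonnegative and has mass at most $2\sum_iw_i$.  Call two
such vectors $z,z'$ \emph{neighbors} if $z-z'=\sum_ib_i(q_i-q_i')$ with
$|b_i|\le w_i$.  By \eqref{eq:H}, neighbors satisfy
\begin{equation}\label{eq:neighbor}
  V\bigl(\tfrac{z+z'}2\bigr)\le\tfrac12V(z)+\tfrac12V(z')+e.
\end{equation}
We also use the following fact.  If $m$ is concave on $[-2,2]$, then
\begin{equation}\label{eq:slope}
  m'(-1+)-m'(1-)\le[m(-1)-m(-2)]+[m(1)-m(2)]\le2m(0)-m(2)-m(-2).
\end{equation}

\emph{1(i): Bound the gaps at $y$.}
The vectors $x,x'$ are neighbors, and concavity gives
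$V(y\pm2\bar u)\ge\frac12V(x\pm2u)+\frac12V(x'\pm2u')$.  Hence
\begin{equation}\label{eq:ybar}
  2G(y;2\bar u)\le\Gamma+2e.
\end{equation}
The vectors $y+2u$ and $y+2u'$ are neighbors, as are $y-2u$ and $y-2u'$.  Hence
\begin{equation}\label{eq:yu}
  G(y;2u)+G(y;2u')\le2G(y;2\bar u)+2e\le\Gamma+4e.
\end{equation}

\emph{1(ii): Move the base point from $x$ to $y$.}
For $|t|\le2$, the vectors $x+tu$ and $y+tu$ are neighbors.  Put
\[
  g(t)=V(x+tu)-V(y+tu),\qquad m(t)=\tfrac12V(x+tu)+\tfrac12V(y+tu).
\]
By \eqref{eq:slope} and \eqref{eq:yu}, the slope of $m$ decreases on $[-1,1]$
by at most $G(x;2u)+G(y;2u)\le2\Gamma+4e$.  Applying Lemma~\ref{lem:para} on
$[-1,0]$ and on $[0,1]$ gives
\[
  |G(x;u)-G(y;u)|=\bigl|g(0)-\tfrac12g(1)-\tfrac12g(-1)\bigr|
  \le4\sqrt{e(2\Gamma+4e)}+4e.
\]
The same bound holds for $|G(x';u')-G(y;u')|$.

\emph{1(iii): Change the direction from $u$ to $u'$.}
Let $v=(u-u')/2$.  For $|t|\le2$, the two vectors $y+t\bar u\pm v$ are
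neighbors.  Now put
\[
  g(t)=V(y+t\bar u+v)-V(y+t\bar u-v),\qquad
  m(t)=\tfrac12V(y+t\bar u+v)+\tfrac12V(y+t\bar u-v).
\]
We have $m(0)\le V(y)$ and $m(\pm2)\ge V(y\pm2\bar u)-e$.  By \eqref{eq:slope}
and \eqref{eq:ybar}, the slope of $m$ decreases on $[-1,1]$ by at most
$\Gamma+4e$.  Rescaling that interval to $[0,1]$ doubles this bound.  Moreover,
$g(1)=V(y+u)-V(y+u')$ and $g(-1)=V(y-u')-V(y-u)$.  Lemma~\ref{lem:para} gives
\[
  2|G(y;u)-G(y;u')|=|g(1)-g(-1)|\le4\sqrt{e(2\Gamma+8e)}+4e.
\]
Together with 1(ii), this proves \eqref{eq:onestep}.

\paragraph{Step 2: Iterate at random.}
Discard the indices with $\lambda_i=0$, and put
$\bar\delta=\delta+\sum_i\lambda_i\nD{q_i-q_i'}$.  Jensen gaps lie in $[0,1]$,
so we may assume $\bar\delta\log(2n)\le1$.  We may also assume $\bar\delta>0$,
because \eqref{eq:H} survives an arbitrarily small increase of $\delta$.

Let $\xi_{i,r}$ be independent uniform signs, and define
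\[
  W_i^t=\lambda_i\prod_{r=1}^t\Bigl(1+\frac{\xi_{i,r}}4\Bigr),
  \qquad
  a_t=\E V\Bigl(\sum_iW_i^tq_i\Bigr)-\sum_i\lambda_iV(q_i).
\]
Define $a_t'$ from $q'$ with the same weights.  Then $a_0=J(\lambda,q)$.  Since
$\E W_i^t=\lambda_i$ and $V$ is superadditive and homogeneous, $a_t\ge0$.

Let $x_t,u_t,e_t,\Gamma_t$ be the objects of Step 1 for $w_i=W_i^t$ and
$\xi_i=\xi_{i,t+1}$.  By symmetry of the signs,
$a_t-a_{t+1}=\E G(x_t;u_t)\ge0$, and likewise for $a_t'$.  Also
$\E e_t\le2\bar\delta$.  With $\gamma_t=\E\Gamma_t$, inequality
\eqref{eq:onestep} and Cauchy--Schwarz give
\begin{equation}\label{eq:increment}
  |(a_t-a_{t+1})-(a_t'-a_{t+1}')|
  \le C\bigl(\sqrt{\bar\delta\gamma_t}+\bar\delta\bigr).
\end{equation}

\paragraph{Step 3: Show that one weight soon dominates.}
If $i_*$ is the index of a largest weight, then
\[
  V\Bigl(\sum_iW_i^tq_i\Bigr)
  \le W_{i_*}^tV(q_{i_*})+\sum_{i\ne i_*}W_i^t
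  \le\sum_iW_i^tV(q_i)+\sum_{i\ne j}\sqrt{W_i^tW_j^t}.
\]
Let $\beta=(\E\sqrt{1+\xi_{1,1}/4})^2<1$.  For $i\ne j$, independence gives
$\E\sqrt{W_i^tW_j^t}=\sqrt{\lambda_i\lambda_j}\,\beta^t$.  Since
$(\sum_i\sqrt{\lambda_i})^2\le n$, we obtain
\begin{equation}\label{eq:decay}
  0\le a_t,a_t'\le n\beta^t.
\end{equation}

\paragraph{Step 4: Pay for a long step with several short ones.}
Let $T$ be odd, and let $\zeta_i$ be the majority of
$\xi_{i,t+1},\ldots,\xi_{i,t+T}$.  The $\zeta_i$ are independent uniform signs
and are independent of $W^t$.  The product
$\prod_{r=t+1}^{t+T}(1+\xi_{i,r}/4)$ is the density, relative to uniform signs,
of $T$ independent signs that equal $1$ with probability $5/8$.  Thus
\[
  \E[W_i^{t+T}\mid W^t,\zeta]=W_i^t(1+b\zeta_i),
\]
where $(1+b)/2$ is the probability that these biased signs have majority $1$.
By the law of large numbers, we can fix an absolute constant $T$ for which
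$\frac12\le b\le1$.

Apply Jensen's inequality conditionally on $W^t$ and $\zeta$.  The pair
$(W^t,\zeta)$ has the same law as $(W^t,\xi_{\cdot,t+1})$, and $G(x;ru)$ is
nondecreasing in $r\ge0$.  Therefore
\[
  a_t-a_{t+T}\ge\E G(x_t;4bu_t)\ge\E G(x_t;2u_t).
\]
It follows that $\gamma_t\le(a_t-a_{t+T})+(a_t'-a_{t+T}')$.  Telescoping and
\eqref{eq:decay} give
\begin{equation}\label{eq:gamma}
  \sum_{t\ge0}\gamma_t\le2T,\qquad \gamma_t\le2n\beta^t.
\end{equation}

\paragraph{Step 5: Sum the errors.}
Let
\[
  t_0=\left\lceil\frac{\log n}{\log(1/\beta)}\right\rceil,
  \qquad
  t_1=t_0+\left\lceil\frac{\log(2/\bar\delta)}{\log(1/\beta)}\right\rceil.
\]
Use Cauchy--Schwarz for $t<t_0$ and geometric decay for $t\ge t_0$.  By
\eqref{eq:gamma},
$\sum_t\sqrt{\gamma_t}\le\sqrt{2Tt_0}+C\le C\sqrt{\log(2n)}$.  By
\eqref{eq:decay}, $|a_{t_1}-a_{t_1}'|\le\bar\delta$.  Summing
\eqref{eq:increment} over $t<t_1$ now yields
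\[
  |a_0-a_0'|\le C\sqrt{\bar\delta\log(2n)}+C\bar\delta\log(2n)
     +C\bar\delta\log(2/\bar\delta).
\]
Because $\bar\delta\log(2n)\le1$, the last two terms are at most a constant
times the first.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:surrogate}}
\label{app:main}

The following lemma converts a comparison of Jensen gaps into a factorization.

\begin{lemma}[Duality]\label{lem:dual}
Let $\alpha\ge0$ and $\Lambda>0$.  Suppose that, for families of every size,
\begin{equation}\label{eq:allfamilies}
  |J(\lambda,q)-J(\lambda,q')|\le\alpha+\Lambda\sum_i\lambda_i\nD{q_i-q_i'}.
\end{equation}
Then for each $\alpha'>\alpha$ there are $f\in\R^\cY$ and a matrix
$\widetilde L$ with finitely many columns, all in $f+\R\one+\Lambda\cD$, such
that $V\le V_{\widetilde L}\le V+\alpha'$ on $\Delta$.
\end{lemma}

\begin{proof}
Let $E$ be the subspace of vectors $v$ with $\one^\top v=0$ and $\nD v<\infty$.
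Let $\mathcal K\subseteq E\times\R$ be the convex hull of the points
\[
  \bigl(p-p',\ V(p)-V(p')-\Lambda\nD{p-p'}\bigr),
  \qquad p,p'\in\Delta,\quad p-p'\in E.
\]
The function $h(v)=\sup\{z:(v,z)\in\mathcal K\}$ is concave and at most $1$.
It is finite near $0$ in $E$, because every zero-sum vector with
$\|v\|_1\le2$ is a difference of two distributions.

If $\sum_i\lambda_i(q_i-q_i')=0$, then
$\sum_i\lambda_i(V(q_i)-V(q_i'))=J(\lambda,q')-J(\lambda,q)$.  Hence
\eqref{eq:allfamilies} gives $h(0)\le\alpha$.  Let $f$ be a supergradient of
$h$ at $0$, and put $U(p)=V(p)-p^\top f$.  Then
\begin{equation}\label{eq:U}
  U(p')-U(p)\le\alpha+\Lambda\nD{p'-p}\qquad\text{for all }p,p'\in\Delta.
\end{equation}

For $\phi\in\Lambda\cD$, let $b_\phi=\max_{p'\in\Delta}(U(p')-p'^\top\phi)$.
The affine function $p\mapsto p^\top\phi+b_\phi$ is at least $U$ on $\Delta$.
Since $U$ is concave and continuous and $\Delta$ is compact, the minimax
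theorem and \eqref{eq:U} give
\[
  \inf_{\phi\in\Lambda\cD}(p^\top\phi+b_\phi)
  =\max_{p'\in\Delta}\bigl(U(p')-\Lambda\nD{p'-p}\bigr)\le U(p)+\alpha.
\]
The relatively open sets $\{p:p^\top\phi+b_\phi<U(p)+\alpha'\}$ therefore cover
$\Delta$.  Choose a finite subcover, and take the corresponding vectors
$f+b_\phi\one+\phi$ as the columns of $\widetilde L$.
\end{proof}

\begin{proof}[Proof of the two theorems]
The lower bound in Theorem~\ref{thm:main} is \eqref{eq:easy}.  For the upper
bounds we must remove the dependence on $n$ from Lemma~\ref{lem:jensen}.  Let
$\hat\lambda$ be a random probability vector with mean $\lambda$, and put
$P=\sum_i\hat\lambda_iq_i$.  Then
\begin{equation}\label{eq:chain}
  J(\lambda,q)=\E J(\hat\lambda,q)+\bigl[V(\E P)-\E V(P)\bigr],
\end{equation}
and the same identity holds for $q'$.

\paragraph{Step 1: Reduce to $d+1$ distributions.}
Take $\cD=\cS$ and $\delta=\rho$.  Only families with $q_i\equiv q_i'$ for all
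$i$ matter in \eqref{eq:allfamilies}.  The probability vectors $\lambda'$ with
$\sum_i\lambda_i'q_i\equiv\sum_i\lambda_iq_i$ form a polytope, cut out of the
nonnegative orthant by $d+1$ linear equations.  Each vertex has at most $d+1$
nonzero coordinates.  Write $\lambda$ as the mean of a random vertex
$\hat\lambda$.

The random distribution $P$ stays in one fiber, and so does its counterpart
for $q'$.  By \eqref{eq:fiber}, the bracket in \eqref{eq:chain} lies in
$[0,\rho]$ for both families.  Lemma~\ref{lem:jensen} gives
\[
  |J(\lambda,q)-J(\lambda,q')|\le\rho+C\sqrt{\rho\log(2d+2)}.
\]
Since $\rho\le1$, Lemma~\ref{lem:dual} with $\Lambda=1$ proves
$\eps\le C\sqrt{\rho\log(d+2)}$.

\paragraph{Step 2: Reduce by sampling.}
Now assume only \eqref{eq:H}, with $0<\delta\le1$.  Let $\hat\lambda$ be the
empirical distribution of $m=\max\{1,\lceil(\log R)/\delta\rceil\}$ independent
draws from $\lambda$.  For each $B$, the number $P^\top\ell_B$ is an average of
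$m$ independent variables in $[0,1]$.  Hoeffding's maximal inequality gives
\[
  0\le V(\E P)-\E V(P)\le\E\max_B(\E P-P)^\top\ell_B
  \le\sqrt{\frac{\log R}{2m}}\le\sqrt\delta.
\]
Put $z=\sum_i\lambda_i\nD{q_i-q_i'}$, and note that $\log(2m)\le2H(\delta)$.
Identity \eqref{eq:chain}, Lemma~\ref{lem:jensen} and concavity of the square
root give
\[
  |J(\lambda,q)-J(\lambda,q')|
  \le\sqrt\delta+C\sqrt{(\delta+z)H(\delta)}
  \le C\sqrt{\delta H(\delta)}+Cz\sqrt{H(\delta)/\delta}.
\]
Thus Lemma~\ref{lem:dual} applies with $\alpha=C\sqrt{\delta H(\delta)}$ and
$\Lambda=C\sqrt{H(\delta)/\delta}$.  The choice $\cD=\cS$, $\delta=\rho$
completes the proof of Theorem~\ref{thm:main}.

\paragraph{Step 3: Verify \eqref{eq:H} for a surrogate.}
Assume \eqref{eq:transfer} and put $\cD=K\cD_\psi$.  Let $p\pm v\in\Delta$.
For every $u$, we have $K\reg_\psi(p\pm v,u)\le K\reg_\psi(p,u)+\nD v$.  With
$\mu=\pred(u)$, the inequality $V(p)\le p^\top L\mu$ gives
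\[
  G(p;v)\le\tfrac12\reg(p+v,\mu)+\tfrac12\reg(p-v,\mu)
  \le\delta+\nD v+K\reg_\psi(p,u).
\]
The last term can be made arbitrarily small.  By homogeneity, \eqref{eq:H}
holds, and Step 2 proves Theorem~\ref{thm:surrogate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Let $n=d+1$ and $\cY=[n]\times\{-1,1\}$.  Let $\cS$ consist of the functions of
the first coordinate.  For a distribution $\pi$ on $[n]$, let $\tilde\pi$ be
the average of $\pi$ and the uniform distribution.  Fix $0<\gamma\le\frac12$.
For the moment allow every $\pi$ as a report, with loss
\[
  \ell\bigl((y,\sigma),\pi\bigr)
  =\frac{1+\gamma\sigma}{2\log(2n)}
   \sum_{z\in[n]}(\tilde e_y)_z\log\frac1{\tilde\pi_z}\in[0,1].
\]

\emph{Regret.}
Given $p\in\Delta$, let $\pi$ be its first marginal.  Define a number
$Z\le\frac32$ and a distribution $\nu$ by
$Z\nu_y=\sum_\sigma(1+\gamma\sigma)p_{(y,\sigma)}$.  The risk of a report
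$\pi'$ is $Z/(2\log(2n))$ times the cross-entropy of $\tilde\pi'$ under
$\tilde\nu$.  So $\nu$ is optimal.  We have
$|\nu_y-\pi_y|\le\frac{2\gamma}{1-\gamma}\pi_y\le4\gamma\pi_y$, and hence
$|\tilde\nu_y-\tilde\pi_y|\le4\gamma\tilde\pi_y$.  Bounding relative entropy by
the $\chi^2$ divergence, the report $\pi$ has regret
\[
  \frac{Z\,\mathrm{KL}(\tilde\nu\,\|\,\tilde\pi)}{2\log(2n)}
  \le\frac{12\gamma^2}{\log(2n)}.
\]
This report depends only on the fiber of $p$.

\emph{Factorization error.}
Let $\lambda$ be uniform, $q_y=e_{(y,1)}$ and $q_y'=e_{(y,-1)}$.  If
$\widetilde L$ has columns in $f+\cS$, then $V_{\widetilde L}(p)-p^\top f$ is
constant on fibers.  The two families therefore have equal Jensen gaps for
$\widetilde L$, and so $|J(\lambda,q)-J(\lambda,q')|\le4\eps$.  On the other
hand,
\[
  J(\lambda,q)-J(\lambda,q')=\frac{\gamma I_n}{\log(2n)},
  \qquad I_n=\log n-\operatorname{Ent}(\tilde e_1),
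\]
where $\operatorname{Ent}$ is Shannon entropy.  For all $n\ge2$ we have $I_n>0$
and $I_n\ge\frac12\log n-\log2$.  Thus $I_n\ge c\log(2n)$ and
$\eps\ge c\gamma$.

Take $\gamma=\min\{\frac12,\sqrt{\delta\log(2n)/13}\}$.  Finally, restrict the
reports to a finite net.  The loss is uniformly continuous in $\pi$, so a fine
enough net changes the regret bound and the Bayes risk by arbitrarily little.
\end{proof}

\section{Proofs for metric losses}

\subsection{Proof of Theorem~\ref{thm:metric}}\label{app:metric}

\begin{proof}
For $h\in\R^\cY$, the quantity $\max_{q,q'\in\Delta}(q-q')^\top h$ equals
$2\dist(h,\R\one)$.  The minimax theorem therefore gives, for every
$\Lambda>0$,
\begin{equation}\label{eq:distdual}
  2\dist(h,\R\one+\Lambda\cD)
  =\max_{q,q'\in\Delta}\bigl((q-q')^\top h-\Lambda\nD{q-q'}\bigr).
\end{equation}

\paragraph{Step 1: Compare two columns.}
Assume \eqref{eq:H}.  By \eqref{eq:kappa}, the report $B$ is optimal at
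$\kappa e_B+q$ for every $q\in\Delta$, so $V(\kappa e_B+q)=q^\top\ell_B$.
Given $q,q'\in\Delta$, apply Lemma~\ref{lem:para} with
\[
  x_0=\kappa e_B+\frac{q+q'}2,\qquad
  x_1=\kappa e_{B'}+\frac{q+q'}2,\qquad
  v=\frac{q-q'}2.
\]
Then $g(0)-g(1)=(q-q')^\top(\ell_B-\ell_{B'})$, and we may take
$e=(\kappa+1)\delta+\frac12\nD{q-q'}$.

Put $\omega=\max_{B''}|\ell(B,B'')-\ell(B',B'')|$.  Each function
$t\mapsto V(x_t\pm v)$ is a minimum of affine functions with slopes in
$[-\kappa\omega,\kappa\omega]$.  Hence $\sigma\le2\kappa\omega$, and
\[
  (q-q')^\top(\ell_B-\ell_{B'})
  \le4M(\kappa+1)\delta+2M\nD{q-q'}+2\kappa\omega/M.
\]
By \eqref{eq:distdual}, for every integer $M\ge1$,
\begin{equation}\label{eq:local}
  \dist(\ell_B-\ell_{B'},\ \R\one+2M\cD)
  \le2M(\kappa+1)\delta+\kappa\omega/M.
\end{equation}
This derivation does not need the losses to be at most $1$.  If $L$ is a
metric, then $\omega=\ell(B,B')$.

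\paragraph{Step 2: Deduce (a) and (b).}
Here $\omega\le1$.  For $0<\delta\le1$, take
$M=\lceil\delta^{-1/2}\rceil\le2\delta^{-1/2}$.  The right side of
\eqref{eq:local} is then at most $(5\kappa+4)\sqrt\delta$.  For (a), use
$\cD=\cS$ and $\delta=\rho$, letting $M\to\infty$ if $\rho=0$.  The lower bound
is \eqref{eq:easy}.  For (b), use $\cD=K\cD_\psi$, for which \eqref{eq:H} was
verified in Appendix~\ref{app:main}.

\paragraph{Step 3: Prove (c).}
Let $q\equiv q'$, let $v=(q-q')/2$, and let $B\ne\varnothing$.  The report $B$
is optimal at $x_0=4e_B+(q+q')/2$.  Adding mass $t$ at the empty outcome raises
the risk of every nonempty report by $t$, and leaves the risk of $\varnothing$
unchanged.  With $t=x_0^\top(\ell_\varnothing-\ell_B)\in[0,5]$, both $B$ and
$\varnothing$ are therefore optimal at $x=x_0+te_\varnothing$, and
$\|x\|_1\le10$.

Use the report $\varnothing$ at $x+v$ and the report $B$ at $x-v$.  This gives
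\[
  10\rho\ge G(x;v)\ge\tfrac14(q-q')^\top(\ell_B-\ell_\varnothing).
\]
By \eqref{eq:distdual}, $\dist(\ell_B-\ell_\varnothing,\cS)\le20\rho$.  The
triangle inequality yields $\eta\le40\rho$.
\end{proof}

\subsection{Verification of Remark~\ref{rem:line}}\label{app:line}

Let $\cS=\{\phi:\sum_j(-1)^j\phi_j=0\}$.  The uniform distributions $q$ on the
odd points and $q'$ on the even points are equivalent.  They satisfy
$(q-q')^\top(\ell_0-\ell_{2m-1})=1/m$, so $\eta\ge1/(2m)$.

If $p\equiv p'$, then $p_j'-p_j=a(-1)^j$ with $|a|\le1/m$.  Their distribution
functions $Q,Q'$ thus agree at odd points and differ by at most $1/m$ at even
points.  Let $B$ be a median of $p$.  For $B'>B$,
\[
  p'^\top(\ell_B-\ell_{B'})=\frac1{2m}\sum_{j=B}^{B'-1}\bigl(1-2Q'(j)\bigr).
\]
The term $j=B$ is at most $2/m$.  If $j>B$, then $[B,j]$ contains an odd point,
so $Q'(j)\ge\frac12$ and the term is nonpositive.  The case $B'<B$ is
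symmetric.  Hence $B$ has regret at most $1/m^2$ on the whole fiber.

\section{Proofs of the applications}

\subsection{Proofs of Corollaries~\ref{cor:rank} and~\ref{cor:exp}}
\label{app:rank}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Fix a report $B_0$.  The matrix $L$ is entrywise within $\eta(L,\cS)$ of a
matrix with columns in $\ell_{B_0}+\cS$, whose rank is at most $d+2$.
Theorem~\ref{thm:metric} gives the lower bounds.  Conversely, if
$\widetilde L$ is entrywise within $\delta/2$ of $L$, let $\cS$ be spanned by
$\one$ and its columns.  Minimizing the risk for $\widetilde L$ has regret at
most $\delta$.

For \Fone{}, we have $\rho=0$ exactly when $\cS$ contains all column
differences.  Their span has dimension $s^2-s+1$, and the score matrix $F$ is
positive semidefinite \citep[Theorem~4.3 and its proof]{zhang2026a}.  The span
does not contain $\one$: if $Fz=\one$ and $\one^\top z=0$, then $z^\top Fz=0$,
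which forces $Fz=0$.  So the smallest admissible $\cS$ has dimension
$s^2-s+2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For $x,y\in\{0,1\}^n$, let $\mathrm{INT}_n(x,y)=\max_ix_iy_i$.  We use the
known bound
\begin{equation}\label{eq:disj}
  \rank_{1/3}(\mathrm{INT}_n)\ge c\,2^{c\sqrt n}
\end{equation}
for the set-disjointness problem \citep{razborov2003,sherstov2011}.  Extend
each $x$ and $y$ by $x_0=1$ and $y_0=0$.  Suppose that a metric space contains
points $A_x,B_y$ such that, for some $h>0$,
\begin{equation}\label{eq:gadget}
  \ell(A_x,B_y)=h\max_{0\le i\le n}(x_i+y_i),\qquad \ell(B_y,B_0)\le h.
\end{equation}
Then $\ell(A_x,B_y)-\ell(A_x,B_0)=h\,\mathrm{INT}_n(x,y)$.  If
$\rho(L,\cS)\le h/144$, inequality \eqref{eq:local} with $\kappa=1$ and $M=6$
gives $\dist(\ell_{B_y}-\ell_{B_0},\cS)\le h/3$.  Restricting to the rows $A_x$
shows that $d+1\ge\rank_{1/3}(\mathrm{INT}_n)$.

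For (a), take $h=\lceil144\tau\rceil$.  If $w<10h$, the claim is trivial for
small $c$.  Otherwise put $n+1=\lfloor w/(5h)\rfloor^2$, and choose pixels
$z_0,\ldots,z_n$ at mutual distance at least $5h$ and at distance at least $h$
from the border.  Set
\[
  A_x=\{z_i+(hx_i,0):0\le i\le n\},\qquad
  B_y=\{z_i-(hy_i,0):0\le i\le n\}.
\]
Points with the same index are within $2h$ of each other, and points with
different indices are at least $3h$ apart.  So \eqref{eq:gadget} holds, and
\eqref{eq:disj} applies with $\sqrt n\ge cw/\tau$.

For (b), we may assume $s\ge2$ in the lower bound.  Take $n=s-1$, $h=\frac12$,
$A_x=(\one+x)/2$ and $B_y=(\one-y)/2$.  Then \eqref{eq:gadget} holds and
$h/144=\delta$.  For the convex surrogate, use $\psi_A(u)=\|A-u\|_\infty$ on
$[0,1]^s$, and round $u$ to a nearest grid point.  Rounding increases each loss
by at most $1/288$, and $\inf_up^\top\psi(u)\le V(p)$.  So
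\eqref{eq:transfer} holds with $K=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

We use two known results.

\emph{Jackson's theorem} \citep[Chapter~7]{devore1993}.  For each $m\ge0$ there
is an even probability kernel on the circle that is a trigonometric polynomial
of degree at most $m$ and has mean absolute value at most $C/(m+1)$.
Convolution with it changes a $\Lambda$-Lipschitz function by at most
$C\Lambda/(m+1)$.  The same error bound holds for approximation of
$\Lambda$-Lipschitz functions on $[-2,2]$ by algebraic polynomials of degree at
most $m$.

\emph{Separation of adjacent layers} \citep{paturi1992,nayak1999}.  Suppose
that a polynomial takes values in $[-\frac13,\frac43]$ on $\{0,1\}^n$, is at
most $\frac13$ at Hamming weight $i$, and is at least $\frac23$ at weight
$i+1$.  Then its degree is at least $c\sqrt{(i+1)(n-i)}$.

Since $\theta_n$ has derivative $1/\sqrt{x(n-x)}$, we also have
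\begin{equation}\label{eq:theta}
  \theta_n(i+1)-\theta_n(i)\ge\frac1{\sqrt{(i+1)(n-i)}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
\emph{Lower bound.}
Let $k=k_\delta(L)$ and $\eta=\eta(L,\cS_k)$.  Then $\eta\le1$, and
$\eta\le5(\kappa+1)\sqrt\delta$ by Theorem~\ref{thm:metric}.  Fix $B$ of size
$b$, and take $P\in\cS_k$ within $\eta$ of $\ell_B-\ell_\varnothing$.
Averaging over the permutations that preserve $B$, we may assume that $P$
depends only on $(i,j)$.  Note that $|P|\le2$.

Suppose $\gamma=|P(i+1,j)-P(i,j)|>0$.  There is a $(1/\gamma)$-Lipschitz
function from $[-2,2]$ to $[0,1]$ that sends $P(i,j)$ to $0$ and $P(i+1,j)$ to
$1$.  Approximate it within $\frac13$ by a polynomial of degree at most
$C/\gamma$, compose with $P$, and fix the labels outside $B$ with exactly $j$
of them present.  The result separates adjacent layers of $\{0,1\}^b$ and has
degree at most $Ck/\gamma$.  By \eqref{eq:theta},
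\[
  \gamma\le Ck\bigl(\theta_b(i+1)-\theta_b(i)\bigr).
\]
Steps in $j$ are treated in the same way.  Summing over steps proves
\eqref{eq:Lambda} with $a=2\eta$ and $\Lambda=Ck$.  The lower bound follows
because $\Lambda_a$ is nonincreasing in $a$.

\emph{Upper bound.}
Let $\Lambda=\Lambda_{\delta/2}(L)$.  On $[0,\pi]^2$, define
\[
  \hat g_b(t,t')=\frac\delta4+\min_{i,j}\Bigl\{g_b(i,j)
    +\Lambda|t-\theta_b(i)|+\Lambda|t'-\theta_{s-b}(j)|\Bigr\}.
\]
This function is $\Lambda$-Lipschitz in each variable.  By \eqref{eq:Lambda},
its value at $(\theta_b(i),\theta_{s-b}(j))$ is within $\delta/4$ of
$g_b(i,j)$.  Extend it evenly and periodically, and convolve in each variable
with the kernel of degree $\lfloor k/2\rfloor$.  The result is a polynomial in
$\cos t$ and $\cos t'$ of total degree at most $k$, and it is within
$C\Lambda/(k+1)$ of $\hat g_b$.

At the grid points, both cosines are affine in the label indicators.  Take
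$k=\lfloor4C\Lambda/\delta\rfloor$.  Then each $\ell_B-\ell_\varnothing$ is
within $\delta/2$ of some $\phi_B\in\cS_k$, and minimizing $p^\top\phi_B$ has
regret at most $\delta$.
\end{proof}

\paragraph{The examples.}
Fix $a\le\frac14$.  For the two Hamming-type losses, $g_b$ is a function of
$b-i+j$ minus a function of $i+j$.  It changes only in unit steps where one of
these counts is at most $r+1$.  By \eqref{eq:theta}, the angle changes by at
least $c/\sqrt{rs}$ in such a step.  The change in $g_b$ is at most $2/r$ for
the truncated loss and at most $1$ for the other.  Hence
$\Lambda_a\le C\sqrt{s/r}$ and $\Lambda_a\le C\sqrt{rs}$, respectively.

For the matching lower bounds, take $b=s$.  For the truncated loss, $g_s$
changes by $1$ between $i=0$ and $i=r$, over an angle of at most
$\pi\sqrt{r/s}$.  For the other loss, it changes by $\frac12$ between $i=r$ and
$i=r+1$, over an angle of at most $C/\sqrt{rs}$.

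For \Fone{} and $b\ge1$, we have $g_b(i,j)=\one\{i=j=0\}-2i/(b+i+j)$.  The
fraction changes by at most $2/b$ in a step of $i$ and by at most $1/(j+1)$ in
a step of $j$.  The indicator changes only in steps out of $(0,0)$.  So
\eqref{eq:theta} gives $\Lambda_a\le C\sqrt s$.  Conversely,
$|g_1(1,0)-g_1(1,1)|=\frac13$ and $\theta_{s-1}(1)\le\pi/\sqrt{s-1}$, which
gives $\Lambda_a\ge c\sqrt s$.

\begin{thebibliography}{99}

\bibitem[Agarwal and Agarwal(2015)]{agarwal2015}
A.~Agarwal and S.~Agarwal.
On consistent surrogate risk minimization and property elicitation.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Bart\'ok et~al.(2014)]{bartok2014}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari.
Partial monitoring: classification, regret bounds, and algorithms.
\emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Bennouna et~al.(2025)]{bennouna2025}
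O.~Bennouna, A.~Bennouna, S.~Amin, and A.~Ozdaglar.
What data enables optimal decisions? An exact characterization for linear
optimization.  Preprint, 2025.

\bibitem[Blondel et~al.(2020)]{blondel2020}
M.~Blondel, A.~F.~T. Martins, and V.~Niculae.
Learning with Fenchel--Young losses.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Brudnyi and Kalton(2000)]{brudnyi2000}
Y.~A. Brudnyi and N.~J. Kalton.
Polynomial approximation on convex subsets of $\R^n$.
\emph{Constructive Approximation}, 16, 2000.

\bibitem[Ciliberto et~al.(2020)]{ciliberto2020}
C.~Ciliberto, L.~Rosasco, and A.~Rudi.
A general framework for consistent structured prediction with implicit loss
embeddings.  \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Dembczy\'nski et~al.(2012)]{dembczynski2012}
K.~Dembczy\'nski, W.~Waegeman, W.~Cheng, and E.~H\"ullermeier.
On label dependence and loss minimization in multi-label classification.
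\emph{Machine Learning}, 88, 2012.

\bibitem[DeVore and Lorentz(1993)]{devore1993}
R.~A. DeVore and G.~G. Lorentz.
\emph{Constructive Approximation}.  Springer, 1993.

\bibitem[Eldan(2013)]{eldan2013}
R.~Eldan.
Thin shell implies spectral gap up to polylog via a stochastic localization
scheme.  \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem[Gopalan et~al.(2024)]{gopalan2024}
P.~Gopalan, P.~Okoroafor, P.~Raghavendra, A.~Shetty, and M.~Singhal.
Omnipredictors for regression and the approximate rank of convex functions.
In \emph{Conference on Learning Theory}, 2024.

\bibitem[Hyers and Ulam(1952)]{hyers1952}
D.~H. Hyers and S.~M. Ulam.
Approximately convex functions.
\emph{Proceedings of the American Mathematical Society}, 3, 1952.

\bibitem[Le~Cam(1964)]{lecam1964}
L.~Le~Cam.
Sufficiency and approximate sufficiency.
\emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem[Levandowsky and Winter(1971)]{levandowsky1971}
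M.~Levandowsky and D.~Winter.
Distance between sets.  \emph{Nature}, 234, 1971.

\bibitem[Nayak and Wu(1999)]{nayak1999}
A.~Nayak and F.~Wu.
The quantum query complexity of approximating the median and related
statistics.  In \emph{Symposium on Theory of Computing}, 1999.

\bibitem[Nowak et~al.(2019)]{nowak2019}
A.~Nowak, F.~Bach, and A.~Rudi.
Sharp analysis of learning with discrete losses.
In \emph{Artificial Intelligence and Statistics}, 2019.

\bibitem[Nueve et~al.(2024)]{nueve2024}
E.~Nueve, B.~Waggoner, D.~Kimpara, and J.~Finocchiaro.
Trading off consistency and dimensionality of convex surrogates for the mode.
arXiv:2402.10818, 2024.

\bibitem[Paturi(1992)]{paturi1992}
R.~Paturi.
On the degree of polynomials that approximate symmetric Boolean functions.
In \emph{Symposium on Theory of Computing}, 1992.

\bibitem[Ramaswamy and Agarwal(2016)]{ramaswamy2016}
H.~G. Ramaswamy and S.~Agarwal.
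Convex calibration dimension for multiclass loss matrices.
\emph{Journal of Machine Learning Research}, 17(14), 2016.

\bibitem[Ramaswamy et~al.(2013)]{ramaswamy2013}
H.~G. Ramaswamy, S.~Agarwal, and A.~Tewari.
Convex calibrated surrogates for low-rank loss matrices with applications to
subset ranking losses.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Razborov(2003)]{razborov2003}
A.~A. Razborov.
Quantum communication complexity of symmetric predicates.
\emph{Izvestiya: Mathematics}, 67(1), 2003.

\bibitem[Sherstov(2011)]{sherstov2011}
A.~A. Sherstov.
The pattern matrix method.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Struminsky et~al.(2018)]{struminsky2018}
K.~Struminsky, S.~Lacoste-Julien, and A.~Osokin.
Quantifying learning guarantees for convex but inconsistent surrogates.
In \emph{Advances in Neural Information Processing Systems}, 2018.

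\bibitem[Waegeman et~al.(2014)]{waegeman2014}
W.~Waegeman, K.~Dembczy\'nski, A.~Jachnik, W.~Cheng, and E.~H\"ullermeier.
On the Bayes-optimality of F-measure maximizers.
\emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Zhang(2026a)]{zhang2026a}
M.~Zhang.
Exact rank and convex calibration dimension lower bounds for the multi-label
$F_1$ loss.  arXiv:2608.08399, 2026.

\bibitem[Zhang(2026b)]{zhang2026b}
M.~Zhang.
Exponential convex calibration dimension for the multi-label Jaccard measure.
arXiv:2608.13549, 2026.

\bibitem[Zhang et~al.(2020)]{zhang2020}
M.~Zhang, H.~G. Ramaswamy, and S.~Agarwal.
Convex calibrated surrogates for the multi-label F-measure.
In \emph{International Conference on Machine Learning}, 2020.

\end{thebibliography}
\end{document}
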